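# On the Expressive Power of Holes in Plane Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded plane region is described internally by its faces, its holes, and the link graph that records how they are attached. This paper asks what a finite conjunction of constraints, with hidden variables, can say about regions if a constraint may state that one region is the union of all holes of another.

For nonempty bounded semi-algebraic regions, we show that this hole relation and parthood define union, intersection, difference and the envelope. We deduce that satisfiability of RCC8 networks with the hole relation is undecidable, although these networks contain neither set operations nor a connectedness predicate. This holds over every class of nonempty bounded regular closed plane sets that includes the polygons.

Our main theorem determines the expressive power when connectedness is added: a relation on nonempty bounded semi-algebraic plane regions is definable by a network if and only if it is recursively enumerable and invariant under homeomorphisms of the plane. In particular, a class of link graphs can be specified by such a network exactly when it is recursively enumerable. Connectedness cannot be omitted from this theorem, because the other constraints are preserved under preimages by complex polynomials.

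## 1. Introduction

Qualitative spatial reasoning represents a scene by a network of constraints on unknown regions. Its standard topological vocabulary is RCC8 [13], whose relations compare two regions as wholes. Reasoning with RCC8 is NP-complete [14]. In the plane it remains so when regions must be disks [16], or when some of them must be connected [8].

Regions also have an internal structure. Li [9] associates with each bounded semi-algebraic region its faces, holes and envelope, and organises the faces and holes in a *link graph*. He shows that the 9-intersection relation between two regions is determined by the RCC8 relations between certain disks, their atoms, that come from this structure. It is therefore tempting to let constraints refer to holes, and to expect that reasoning will reduce to reasoning about disks.

The aim of this paper is to find out what such constraints can express. We add one binary relation, $y=H(x)$, which says that $y$ is the union of all holes of $x$. Networks remain finite conjunctions, and some of their variables may be hidden. Unless stated otherwise, variables range over nonempty bounded semi-algebraic plane regions.

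Our first observation is that holes conceal a disjunction: a point of the envelope of $x$ lies either in $x$ or in a hole of $x$. Using two interlocking regions, we turn this into a definition of union from parthood and $H$ alone (Theorem 1). Each of the two regions has holes that are enclosed jointly by several faces. This is the configuration that distinguishes the link graph from the earlier tree model of Worboys and Bofakos [21].

As a consequence, RCC8 with $H$ is undecidable (Theorem 2). Undecidability was known for languages that have both set operations and connectedness [7]. Ours has neither as a primitive, and it cannot even define connectedness.

If connectedness is added, we can say exactly what is definable: a relation is definable iff it is topologically invariant and recursively enumerable (Theorem 3). For example, each of the following is expressed by one fixed network:

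- "$A$ has a prime number of faces";
- "$A$ and $B$ have isomorphic link graphs";
- "$B$ is an atom of $A$".

The closest earlier result is Davis's characterisation of the *first-order* definable topological relations as the arithmetic invariant ones [2]. Theorem 3 is its counterpart for constraint networks, which have no negation, disjunction or universal quantifier.

Section 2 fixes notation. Section 3 defines the set operations from holes, and Section 4 proves undecidability. Section 5 characterises the definable relations. Section 6 discusses related work, and Section 7 concludes. Two lemmas are proved in the appendix.

## 2. Backgrounds

### 2.1 Regions, Holes, and Link Graphs

A *region* is a bounded, regular closed, semi-algebraic subset of $\mathbb R^2$, possibly empty. It is *simple* if it is homeomorphic to a closed disk. A *polygon* is a finite union of triangles, and it is *rational* if their corners are. We write
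$$A+B=A\cup B,\qquad A\cdot B=\overline{A^\circ\cap B^\circ},\qquad A-B=\overline{A\setminus B}.$$
These operations obey the usual Boolean laws. A *term* is an expression built from variables with them. Regions $A,B$ *overlap* if $A\cdot B\ne\varnothing$.

Following [9], a *face* of $A$ is the closure of a component of $A^\circ$, and a *hole* is the closure of a bounded component of $\mathbb R^2\setminus A$. The *envelope* $\widehat A$ is the complement of the unbounded component of $\mathbb R^2\setminus A$. The union of the holes is $H(A)=\widehat A-A$. We have
$$\widehat A=A+H(A),\qquad A\cdot H(A)=\varnothing,\qquad A\subseteq B\Rightarrow\widehat A\subseteq\widehat B. \tag{1}$$
The definitions of $\widehat A$ and $H(A)$, and the laws (1), apply to all bounded regular closed sets. We call $A$ *composite* if $\widehat A=A$, that is, if its exterior is connected.

Two non-overlapping regions, or two disjoint open sets, are *linked* if their boundaries share an arc.

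For a tuple $\mathbf A=(A_1,\dots,A_n)$, the set $\Gamma=\bigcup_i\partial A_i$ is a finite plane graph. The components of its complement are the *cells* of $\mathbf A$, and $b_0$ denotes the unbounded cell. The two sides of any edge lie in different cells. The *degree* of $\mathbf A$ is the largest number of branches of $\Gamma$ at a point.

The *link graph* of $\mathbf A$ has the cells as nodes and joins linked cells. It is a simple planar graph, rooted at $b_0$. For $n=1$ it is Li's link graph, whose levels are the distances from the root.

Two tuples are *equivalent*, written $\mathbf A\sim\mathbf B$, if a homeomorphism of the plane carries one to the other. We use the following standard consequences of semi-algebraic triangulation and plane topology (see [1, 11, 12]).

- **(F1)** Every tuple is carried to a tuple of rational polygons by a semi-algebraic homeomorphism of the plane.
- **(F2)** Equivalent tuples are related by a semi-algebraic homeomorphism of the plane.
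- **(F3)** Equivalence of tuples of rational polygons is decidable.

A link graph does not in general determine its tuple, but a 3-connected one determines the cells.

**Lemma 1.** *Let $\varphi$ be a root-preserving isomorphism between the link graphs of two tuples. If these graphs are 3-connected, then a homeomorphism of the plane maps each cell $c$ onto $\varphi(c)$.*

*Proof.* See Appendix A. ∎

### 2.2 Constraint Networks

**Definition 1.** A *constraint* has one of the forms
$$x\subseteq y,\qquad y=H(x),\qquad x\ll y,\qquad \mathrm{conn}(x),$$
where $x\ll y$ means $x\subseteq y^\circ$, and $\mathrm{conn}(x)$ means that $x$ is connected. The languages $\mathcal L_0$, $\mathcal L_1$, $\mathcal L_2$ allow the first two, the first three, and all four forms, respectively.

A *network* is a finite set of constraints. A *solution* assigns **nonempty** regions to its variables and satisfies every constraint. A relation is *definable* if it is the set of values that certain variables take in the solutions of some network. The other variables are *hidden*.

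Here $\subseteq$ is the RCC8 relation $\mathrm{TPP}\vee\mathrm{NTPP}\vee\mathrm{EQ}$, and $\ll$ is NTPP. Thus $\mathcal L_1$ is a fragment of RCC8 extended with $H$.

**Definition 2.** A relation is *topological* if it is closed under $\sim$. A topological relation is *recursively enumerable* (r.e.) if the set of its tuples of rational polygons is r.e.

**Proposition 1.** *Every relation definable in $\mathcal L_2$ is topological and r.e.*

*Proof.* Semi-algebraic homeomorphisms of the plane carry solutions to solutions, so the relation is topological by (F2). By (F1), a tuple belongs to it iff the tuple is equivalent to the visible part of a solution in rational polygons. Such solutions can be enumerated, and (F3) applies. ∎

## 3. Set Operations from Holes

**Theorem 1.** *The relations $x=y+z$, $x=y\cdot z$, $x=y-z$ and $x=\widehat y$ are definable in $\mathcal L_0$.*

The main task is to define $z\subseteq u+v$. We first do this for covers that leave some room, and then remove the restriction.

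### 3.1 Covers with Room

Write $Y\Subset X$ if $Y\subseteq X$ and $Y\cap\partial X$ is finite.

**Lemma 2.** *If $X$ is composite and $Y\Subset X$, then $X-Y$ has envelope $X$, and $H(X-Y)=Y$.*

*Proof.* The set $\partial X$ has no isolated points, so $\partial X\subseteq X-Y$. The connected open set $\mathbb R^2\setminus X$ misses $X-Y$ and has its boundary in $X-Y$. It is therefore the unbounded exterior component of $X-Y$. ∎

Consider the following networks, in which the variables not displayed on the left are hidden:
$$\begin{aligned}
\mathrm{Dis}(x,y):&\quad y=H(a),\ \ x\subseteq a;\\
\mathrm{In}(z,a):&\quad b\subseteq a,\ \ h=H(b),\ \ z\subseteq h;\\
\mathrm{Cov}(z;u,v):&\quad \mathrm{Dis}(a,b),\ \ \mathrm{In}(z,a),\ \ \mathrm{In}(z,b),\ \ g=H(a),\ \ h=H(b),\ \ g\subseteq u,\ \ h\subseteq v.
\end{aligned}$$
Each use of a network within another has fresh hidden variables.

The network $\mathrm{Dis}$ defines $x\cdot y=\varnothing$. One direction is (1). For the other, take $a=Q-y$ for a large square $Q$.

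By (1), $\mathrm{In}(z,a)$ implies $z\subseteq\widehat a$. Conversely, it holds whenever $z\Subset\widehat a$. Indeed, no hole of $a$ is linked to the unbounded exterior component, so $H(a)\Subset\widehat a$. Lemma 2 then lets us take $h=z+H(a)$ and $b=\widehat a-h$.

We shall repeatedly *erect flat triangles* on the outside of some edges of a polygon. This means that each triangle meets the polygon only in its base, and meets the other triangles only in corners. The operation preserves connectedness of the exterior.

**Lemma 3.** *Let $Z,U,V$ be nonempty.*

*(a) $\mathrm{Cov}(Z;U,V)$ implies $Z\subseteq U+V$.*

*(b) If they are polygons and $Z\Subset W\subseteq U+V$ for some composite polygon $W$, then $\mathrm{Cov}(Z;U,V)$ holds.*

*Proof.* (a) We have $Z\subseteq(a+g)\cdot(b+h)\subseteq a\cdot b+g+h\subseteq U+V$.

(b) We may assume that $W$ overlaps $U$, since otherwise we can add to $W$ a small square inside $U^\circ$. The same applies to $V$. So $W=Y+Y'$ for nonempty, non-overlapping polygons $Y\subseteq U$ and $Y'\subseteq V$.

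Divide $\partial W$ into edges, each of which lies in one of $Y,Y'$ and meets the other at most in its endpoints. Erect a flat triangle on every edge. Let $F$ be the union of the triangles on edges of $Y$, and $F'$ the union of the others.

The polygons $X=W+F$ and $X'=W+F'$ are composite. We have $Y,Z\Subset X$ and $Y',Z\Subset X'$. Put
$$a=X-Y=Y'+F,\qquad b=X'-Y'=Y+F'.$$
These regions do not overlap. By Lemma 2, $H(a)=Y$, $H(b)=Y'$, $\widehat a=X$ and $\widehat b=X'$. All the constraints follow. ∎

For example, let $Y$ and $Y'$ be the left and right halves of a square. Then $a$ consists of $Y'$ and a chain of triangles around $Y$. None of its faces has a hole, but together they enclose $Y$. The roles are reversed in $b$.

### 3.2 Exact Covers

**Lemma 4.** *The relation $z\subseteq u_1+u_2$ is definable in $\mathcal L_0$.*

*Proof.* Take $\mathrm{Dis}(z,u_3)$ and $\mathrm{Cov}(z;s^0,s^1)$, together with
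$$\mathrm{Cov}(s^p;t^p_{12},r^p),\qquad \mathrm{Cov}(r^p;t^p_{13},t^p_{23}),\qquad \mathrm{Cov}(t^p_{ij};u_i,u_j)$$
for $p\in\{0,1\}$ and $1\le i<j\le3$. By Lemma 3(a), these imply $z\subseteq u_1+u_2+u_3$, and hence $z\subseteq u_1+u_2$.

Conversely, let $Z\subseteq U_1+U_2$ be nonempty regions. By (F1) we may assume that they are polygons. Choose coordinates in which no edge of $\Gamma=\partial Z\cup\partial U_1\cup\partial U_2$ is vertical. Take axis-parallel squares $Q\ll Q'$ with $\Gamma\subset Q^\circ$, and put $U_3=Q'-Z$. Within $Q'$, each component of the complement of $\Gamma$ lies in some $U_i$.

Cut $Q$ by vertical lines through all vertices of $\Gamma$, including crossing points. Then halve each resulting slab by a further vertical line. The graph $\Gamma$ divides the slabs into trapezoids, some of which may be triangles. Cut each trapezoid into three *tiles* by joining the trisection points of its vertical sides. Two properties result.

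1. Each tile has at most one side on $\Gamma$, and the middle tile of a trapezoid has none.
2. Each tile meets one of the halving lines in a segment of positive length.

Number the slabs from left to right, and let $S^p$ be the union of the slabs of parity $p$. By property 2, every union of tiles in $S^p$ is composite, because each omitted tile opens into a slab of the other parity.

Subdivide the sides of the tiles at all corners of tiles. For a union $S$ of tiles, let $S[\varepsilon]$ be obtained by erecting isosceles triangles of height $\varepsilon$ on all its boundary edges. Fix sufficiently small $\varepsilon_1<\varepsilon_2<\varepsilon_3<\varepsilon_4$. For heights up to $\varepsilon_4$, this operation commutes with unions, preserves compositeness, and satisfies $S[\varepsilon]\Subset S[\varepsilon']$ when $\varepsilon<\varepsilon'$.

By property 1, each tile $T$ satisfies $T[\varepsilon_4]\subseteq U_i+U_j$ for some $i<j$. Let $T^p_{ij}$ be the union of all tiles in $S^p$ that satisfy this inclusion, and put $R^p=T^p_{13}+T^p_{23}$. Then $S^p=T^p_{12}+R^p$. Each $T^p_{ij}$ is nonempty, since $S^p$ contains middle tiles both inside and outside $Z$. Assign
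$$s^p=S^p[\varepsilon_1],\qquad r^p=R^p[\varepsilon_2],\qquad t^p_{ij}=T^p_{ij}[\varepsilon_3].$$
The four kinds of $\mathrm{Cov}$ constraint hold by Lemma 3(b), with $W$ equal to $Q$, $S^p[\varepsilon_2]$, $R^p[\varepsilon_3]$ and $T^p_{ij}[\varepsilon_4]$, respectively. ∎

**Proposition 2.** *Let $s,t$ be terms, whose values may be empty.*

*(a) The conditions $s\subseteq t$, $t\ne\varnothing$ and $\widehat t\subseteq s$ are definable in $\mathcal L_0$.*

*(b) The conditions $s\subseteq t^\circ$ and $s\cap t=\varnothing$ are definable in $\mathcal L_1$.*

*Each defining network implies its condition even when the variables range over arbitrary nonempty bounded regular closed sets.*

*Proof.* Lemma 4 defines $x=y+z$, and hence all finite sums of variables.

The condition $s\subseteq t$ is a conjunction of clauses $x_1\cdots x_m\subseteq y_1+\dots+y_l$ with $m\ge1$ and $l\ge0$. Such a clause holds iff there are $x_i'$ with $\mathrm{Dis}(x_i,x_i')$ and
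$$x_1\subseteq x_1'+\dots+x_m'+y_1+\dots+y_l.$$
For the witnesses, take $x_i'=Q-x_i$ with $Q$ a large square.

The condition $t\ne\varnothing$ says that some nonempty $w$ satisfies $w\subseteq t$.

The condition $\widehat t\subseteq s$ is defined by
$$t\subseteq x_i,\quad h_i=H(x_i)\quad(i=1,2),\qquad (x_1+h_1)\cdot(x_2+h_2)\subseteq s.$$
These constraints imply it by (1). For the converse, let $x_i$ be $t$ plus an annulus, with the two annuli far from $t$ and from each other.

Similarly, $s\subseteq t^\circ$ is defined by $s\subseteq x_i$, $x_i\ll y_i$ ($i=1,2$) and $y_1\cdot y_2\subseteq t$. For the witnesses, add distant squares to $s$ and $t$. Finally, $s\cap t=\varnothing$ iff some $r$ satisfies $s\subseteq r^\circ$ and $r\cdot t=\varnothing$.

In passing from a network to its condition, here and in Lemmas 3 and 4, we used only (1), the Boolean laws and elementary properties of interiors. This proves the last assertion. ∎

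*Proof of Theorem 1.* The first three relations are covered by Proposition 2, as is $\widehat y\subseteq x$. The inclusion $x\subseteq\widehat y$ holds iff some $z$ satisfies $\mathrm{In}(z,y)$ and $x\subseteq y+z$. For the witness, take $H(y)$ plus a small square in $y^\circ$. ∎

From now on we use the conditions of Proposition 2 as constraints. We also allow hidden regions to be empty, since any region is the product of two nonempty ones.

## 4. The Undecidability Theorem

**Theorem 2.** *Let $\mathcal D$ be any class of nonempty bounded regular closed plane sets that contains all nonempty polygons. It is undecidable whether a network in $\mathcal L_1$ has a solution in $\mathcal D$.*

*Proof.* By the Novikov–Boone theorem [15], some finitely presented group has an unsolvable word problem. Triangulate its presentation complex and subdivide barycentrically. We obtain a finite two-dimensional complex $K$ in which pairwise adjacent vertices always span a simplex. For a fixed vertex $o$, it is undecidable whether an edge path $o=v_0,v_1,\dots,v_\ell=o$, with $\ell\ge2$, is null-homotopic.

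Given such a path, take possibly empty variables $U_v$ for the vertices $v\ne o$, and further variables $C_1,\dots,C_\ell,G,P$. Put
$$U=\sum_{v\neq o}U_v,\qquad V=G+\sum_{j=1}^{\ell}C_j,\qquad U_o=\mathbb R^2\setminus U^\circ,\qquad C_0=\mathbb R^2\setminus V^\circ.$$
Impose the following conditions.

- **(W1)** $U_v\cap U_w=\varnothing$ whenever $v,w$ are distinct and non-adjacent.
- **(W2)** $C_j\subseteq U_{v_j}$ for $0\le j\le\ell$.
- **(W3)** $C_j\cap C_k=\varnothing$ whenever $k\ge j+2$.
- **(W4)** $\varnothing\ne P\subseteq C_\ell$, and $P$ overlaps neither $\widehat G$ nor $\widehat U$.

The conditions that mention the unbounded sets $U_o$ and $C_0$ read $U_v\subseteq U^\circ$, $U\subseteq V$, $C_j\cdot U=\varnothing$ and $C_k\subseteq V^\circ$. So Proposition 2 yields a network in $\mathcal L_1$. We show that it has a solution in $\mathcal D$ iff the path is null-homotopic.

*Suppose there is a solution.* Then (W1)–(W4) hold. Choose $\varepsilon>0$ so that the open $\varepsilon$-neighbourhoods $N(\cdot)$ of the sets in (W1) and (W3) remain disjoint. This is possible because each of those pairs contains a compact set.

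The sets $U_v$, including $U_o$, cover the plane. Normalise the functions $\max(0,\varepsilon-d(x,U_v))$ to have sum 1. By (W1), they are the barycentric coordinates of a continuous map $f:\mathbb R^2\to|K|$, and $f$ sends $N(U_v)$ into the open star of $v$.

Take $p\in P^\circ$ and a distant point $q\in C_0$. By (W4), there are a path $\alpha$ from $q$ to $p$ that misses $G$, and a path $\beta$ from $p$ to $q$ that misses $U$. The path $\beta$ lies in $U_o$, and $\alpha$ lies in $C_0\cup\dots\cup C_\ell$.

Divide $\alpha$ into subpaths lying in $N(C_{j_0}),\dots,N(C_{j_r})$, with $j_0=0$ and $j_r=\ell$. By (W3), successive indices differ by at most one. By (W2) and simplicial approximation, the loop $f\circ(\alpha\beta)$ is homotopic to the edge path $v_{j_0},\dots,v_{j_r}$. Cancelling repetitions and backtracks reduces this to $v_0,\dots,v_\ell$. The plane is simply connected, so this path is null-homotopic.

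*Suppose the path is null-homotopic.* Let $w:\mathbb R\to|K|$ traverse it linearly, with $w(j)=v_j$, and let $w=o$ outside $[0,\ell]$. Define a continuous map $f:\mathbb R^2\to|K|$ as follows. For $|y|\le1$ put $f(x,y)=w(x)$. On each of $[0,\ell]\times[1,2]$ and $[0,\ell]\times[-2,-1]$ use a null-homotopy with fixed endpoints. Elsewhere put $f=o$.

Take a square grid of mesh $1/(2m)$, so fine that every barycentric coordinate of $f$ varies by less than $1/3$ over any two touching squares. Label each square by a vertex whose coordinate at its centre is largest, and hence at least $1/3$. Touching squares then have equal or adjacent labels. Let $U_v$ be the union of the squares labelled $v$, and put
$$C_j=[j-\tfrac12,j+\tfrac12]\times[-1,1],\qquad P=C_\ell,$$
$$G=\big([-2,\ell+2]\times[-3,3]\big)-\big([-2,\ell+\tfrac12]\times[-1,1]\big).$$
Conditions (W1)–(W3) follow from the labelling. For (W4), note that $G$ is a simple region and that the half-strip $(\ell-\frac12,\infty)\times(-1,1)$ misses $U$. So the network has a semi-algebraic solution, and by (F1) a polygonal one. ∎

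## 5. A Characterization of the Definable Relations

**Theorem 3.** *A relation on nonempty bounded semi-algebraic plane regions is definable in $\mathcal L_2$ iff it is topological and r.e.*

Proposition 1 gives one direction. For the other, we force hidden regions to form a grid on which the visible regions are drawn, and we let a computation inspect the drawing. This handles tuples of degree at most three. Points of higher degree are treated afterwards.

### 5.1 Prescribing Links

Let $\mathrm{Att}(s,t)$ be the network
$$s\cdot t=\varnothing,\qquad s\cdot\widehat g=\varnothing,\qquad s\subseteq(s+t+g)^\circ,$$
where $g$ is hidden.

**Lemma 5.** *Let $S,T$ be non-overlapping regions. If $\mathrm{Att}(S,T)$ holds, then every face of $S$ is linked to a face of $T$. The converse is true when $S$ is composite.*

*Proof.* By (F1) we may work with polygons. Suppose the network holds. From the interior of any face of $S$, there is a polygonal path to a distant point that misses $g$. We may assume that it avoids the vertices of $\partial S\cup\partial T$ and crosses edges transversally. Consider the edge through which it first leaves the face. Near the crossing point, the far side of that edge lies in neither $S$ nor $g$. So it lies in $T$.

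Conversely, let $N$ be a thin regular neighbourhood of the composite polygon $S$. Its exterior is connected. For each face, cut a narrow gate through $N-S$ that starts at an edge shared with $T$ and stays inside $T$. Let $g$ be what remains of $N-S$. Every face is joined through its gate to the exterior of $N$, so $S\cdot\widehat g=\varnothing$. Also $S\subseteq N^\circ$ and $N\subseteq S+T+g$. ∎

Let $\mathrm{One}(x)$ be the network
$$x=k+s_1+s_2,\qquad \mathrm{conn}(k),\qquad k\subseteq x^\circ,\qquad \mathrm{Att}(s_1,k),\qquad \mathrm{Att}(s_2,k),$$
with $k$ nonempty. It implies that $x$ has exactly one face: $k$ lies in one component of $x^\circ$, and every face of $s_i$ meets $k$. It holds for every simple region, as we see by taking a smaller disk for $k$ and cutting the remaining annulus into two disks.

### 5.2 Forcing a Grid

The *standard $k\times l$ grid*, for $k,l\ge2$, is obtained from a rectangle of unit squares $(i,j)$, where $1\le i\le k$ and $1\le j\le l$. At each interior lattice point, take the square of side $1/2$ centred there and give it entirely to the unit square on its south-west. We call the modified squares *bricks*. Two bricks are linked iff their indices differ by one of the six *directions*
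$$\pm(1,0),\quad\pm(0,1),\quad\pm(1,1).$$

Surround the rectangle by a frame, and cut the frame diagonally at the corners into four trapezoids $B_{\mathsf w},B_{\mathsf n},B_{\mathsf e},B_{\mathsf s}$, named after the compass points. The link graph of the bricks and trapezoids, including $b_0$, is a triangulation of the sphere.

A *domino system* consists of a finite alphabet $\Delta$, sets of allowed horizontal and vertical pairs of letters, and a set of allowed letters for each of the four sides. A *tiling* is a labelling of some standard grid that respects these data.

A *colour* is a tuple $c=(a,b,F,\delta)$. Here $a,b\in\mathbb Z_4$, the set $F\subseteq\{\mathsf w,\mathsf n,\mathsf e,\mathsf s\}$ contains no two opposite sides, and $\delta\in\Delta$ is allowed on all sides in $F$. In a tiling, brick $(i,j)$ gets the colour formed by $i$ and $j$ modulo 4, the sides it borders, and its letter. The *drawing* of the tiling consists of the four trapezoids and the regions $X_c$, where $X_c$ is the union of the bricks of colour $c$.

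**Lemma 6.** *For every domino system, the tuples equivalent to drawings of its tilings are definable in $\mathcal L_2$ (the regions $X_c$ being allowed to be empty).*

*Proof.* Say that $c'$ lies *in direction $d$* from $c$ if $(a',b')=(a,b)+d$ modulo 4. A direction is *blocked* for $c$ if it points across a side in $F$. Thus $(1,0)$ is blocked by $\mathsf e$, the direction $(1,1)$ is blocked by either of $\mathsf e,\mathsf n$, and so on. Impose the following conditions.

- **(G1)** The regions $X_c,B_f$ do not overlap, and their sum is composite. Each $B_f$ satisfies $\mathrm{One}$. It is linked, by $\mathrm{Att}$, to the next one in cyclic order and to a hidden region that does not overlap the sum.
- **(G2)** The sum of the $X_c$ with $F=\{\mathsf s,\mathsf w\}$ is nonempty. The same holds for $F=\{\mathsf n,\mathsf e\}$.
- **(G3)** If $c'$ lies in direction $(1,0)$ from $c$, then $X_c\cap X_{c'}=\varnothing$ unless $(\delta,\delta')$ is an allowed horizontal pair and $F,F'$ agree on $\{\mathsf s,\mathsf n\}$. The analogous condition holds for $(0,1)$, vertical pairs and $\{\mathsf w,\mathsf e\}$.
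- **(G4)** $\mathrm{Att}(X_c,B_f)$ holds for each $f\in F$. For each unblocked direction $d$, we have $\mathrm{Att}(X_c,\sum_{c'}X_{c'})$, where $c'$ ranges over the colours in direction $d$ from $c$.

In a drawing, each $X_c$ is a union of disjoint simple regions and so is composite. Hence the conditions hold by Lemma 5.

Now take any solution. Its link graph has five *outer* nodes, namely $b_0$ and the four $B_f^\circ$, with at least eight links among them. The other nodes are the components of the $X_c^\circ$. Call them *inner*, and let $\nu$ be their number. A simple planar graph with $\nu+5$ nodes has at most $3\nu+9$ links. So at most $3\nu+1$ links involve an inner node.

Using (G4), choose the following links at every inner node:

- one in direction $(1,0)$ or, if that is blocked, the link to $B_{\mathsf e}$;
- one in direction $(0,1)$ or, if that is blocked, the link to $B_{\mathsf n}$;
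- one in direction $(-1,-1)$ or, if that is blocked, the links to all $B_f$ with $f\in F\cap\{\mathsf s,\mathsf w\}$.

No link is chosen twice, because no two of these directions are opposite. Every node contributes three links, except that a node with $F=\{\mathsf s,\mathsf w\}$ contributes four. By (G2), the bound $3\nu+1$ is attained. Hence the link graph is a triangulation, there is exactly one south-west node, and every link involving an inner node has been chosen.

The same count applies with all directions reversed. Together, the two counts show that each inner node has exactly one neighbour in each unblocked direction, is linked to the $B_f$ with $f\in F$, and has no other neighbours.

Let $\rho$ and $\upsilon$ be the partial maps giving the neighbours in directions $(1,0)$ and $(0,1)$. Both are injective. If both are defined at $x$, then $x$ has a neighbour $y$ in direction $(1,1)$, and the link $xy$ lies in two triangles. No outer node is adjacent to both $x$ and $y$. The only way to write $(1,1)$ modulo 4 as a sum of two directions is $(1,0)+(0,1)$. So the third nodes of the two triangles are $\rho(x)$ and $\upsilon(x)$, and
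$$\upsilon\rho(x)=y=\rho\upsilon(x). \tag{2}$$

The south-west node $x_{11}$ is in the image of neither map. Its orbits under $\rho$ and $\upsilon$ are therefore finite paths, with $k\ge2$ and $l\ge2$ nodes, say. By (G3) and (2), the nodes $x_{ij}=\rho^{i-1}\upsilon^{j-1}x_{11}$ exist for $i\le k$ and $j\le l$, and have the neighbours prescribed by the standard grid. They are distinct, since $\rho^{-1}$ can be applied to $x_{ij}$ exactly $i-1$ times, and $\upsilon^{-1}$ exactly $j-1$ times.

The $x_{ij}$ and the outer nodes already form a triangulation. Each of its triangular faces is incident with $b_0$ or some $x_{ij}$, and these nodes have no further links. Any other node would thus be cut off by at most two nodes, which is impossible because triangulations are 3-connected.

So the link graph is that of the standard grid. By (G3) its letters form a tiling. By Lemma 1, the solution is equivalent to the drawing of this tiling, with the residues $a,b$ shifted by constants. Adding the requirement that $X_c=\varnothing$ when $F=\{\mathsf s,\mathsf w\}$ and $(a,b)\neq(1,1)$ removes the shift. ∎

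### 5.3 Relations of Degree at Most Three

A *picture* is a rectangular array $p$ over $\Sigma=\{0,1\}^n$. Let $|p|$ be the tuple whose $i$-th region is the union of the unit squares with $i$-th bit 1. Let $\|p\|$ be defined in the same way with bricks.

Every tuple of degree at most three is equivalent to some $|p|$, because its boundary graph can be redrawn along grid lines (see [18]). Moreover,
$$|p|\text{ has degree at most three}\ \Longrightarrow\ |p|\sim\|p\|. \tag{3}$$
Indeed, the two tuples differ only near interior lattice points. Near each such point, both boundary graphs are empty, or both are arcs, or both are tripods, and they have the same ends.

An *enlargement* of $p$ is obtained by repeating columns and adding zero rows and columns at the borders. If $p'$ enlarges $p$, then $|p'|\sim|p|$.

**Lemma 7.** *For every r.e. set $L$ of pictures, there are a domino system and a map $\pi:\Delta\to\Sigma$ with the following properties. The image under $\pi$ of any tiling enlarges a picture in $L$, and every picture in $L$ has an enlargement of this form.*

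*Proof.* See Appendix A. ∎

**Proposition 3.** *An r.e. topological relation $\mathcal R$ whose tuples all have degree at most three is definable in $\mathcal L_2$.*

*Proof.* Apply Lemma 7 to $L=\{p:|p|\in\mathcal R\}$, and take the network of Lemma 6. Hide its variables, and require $A_i$ to be the sum of the $X_c$ whose letter $\delta$ has $\pi(\delta)_i=1$. This defines the tuples equivalent to $\|p'\|$, where $p'$ is the image of a tiling. If $p'$ enlarges $p\in L$, then $\|p'\|\sim|p'|\sim|p|$ by (3). The tuples defined are therefore exactly those of $\mathcal R$. ∎

### 5.4 The General Case

We cut a small disk out around each vertex, describe the remainder by Proposition 3, and force the missing part to be a cone.

Let $\mathbf P$ be a tuple of nonempty rational polygons. Around the vertices $v$ of its boundary graph, choose disjoint squares $Q_v$ in which the graph consists of segments issuing from the centre $v$. Add such segments until their number in each $Q_v$ is at least nine and divisible by three. Colour the resulting sectors $0,1,2$ cyclically.

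Shrink each sector of colour $c$ towards $v$ by the factor $1-c/10$. From now on, *sector* means a shrunken sector. The sectors at $v$ form a simple region $D_v$.

Let $Z$ be the union of the squares $Q_v$, each shrunk by the factor $1/2$. A *tab* is a sector minus $Z$, and $Y_c$ is the union of the tabs of colour $c$. Finally, choose a connected polygon $J$ that misses $Z$ and meets exactly one tab of each colour in each $D_v$. Put
$$\Phi(\mathbf P)=(P_1-Z,\dots,P_n-Z,\ Z,\ Y_0,Y_1,Y_2,\ J).$$

Without $J$, this tuple has degree three, because adjacent tabs have different lengths. We keep the degree at three by taking for $J$ a thin neighbourhood of a tree in general position, and then letting $\partial J$ follow an edge for a short distance wherever it would cross that edge. The whole construction can be carried out effectively with rational polygons.

*Proof of Theorem 3.* Let $\mathcal R$ be topological and r.e. Let $\mathcal R'$ consist of the tuples equivalent to $\Phi(\mathbf P)$ for some tuple $\mathbf P\in\mathcal R$ of rational polygons. By (F3) and Proposition 3, $\mathcal R'$ is definable.

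For $\tau\in\{0,1\}^n$, write $X^\tau$ for the term obtained from $X$ by multiplying by each $A_i$ with $\tau_i=1$ and subtracting each $A_i$ with $\tau_i=0$. Consider the following network, in which only $A_1,\dots,A_n$ are visible.

- **(C1)** $(A_1-Z,\dots,A_n-Z,Z,Y_0,Y_1,Y_2,J)\in\mathcal R'$.
- **(C2)** The regions $T_0,T_1,T_2$ do not overlap, and their sum is $Z$.
- **(C3)** $\mathrm{Att}(T_c^\tau,Y_c^\tau)$ holds for all $c$ and $\tau$.
- **(C4)** $T_c+Y_c+J$ is connected for each $c$.

For a tuple $\mathbf P\in\mathcal R$ of rational polygons, let $T_c$ be the part of $Z$ covered by the sectors of colour $c$. Each $T_c^\tau$ is composite, and all four conditions hold. By (F1), every tuple of $\mathcal R$ extends to a solution.

Conversely, take a solution. By (F2) we may assume that the tuple in (C1) equals $\Phi(\mathbf P)$ for some $\mathbf P\in\mathcal R$. We must show that $\mathbf A\sim\mathbf P$.

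Fix $v$. Call a face of some $(T_c+Y_c)^\tau$ a *part*, of colour $c$, if it lies in $D_v$. The parts cover $D_v$ without overlapping. Each tab of $D_v$ lies in one part. By (C3), each part contains a tab.

We claim that two distinct, non-consecutive tabs cannot lie in the same part or in linked parts. Suppose they do, and let $c,c'$ be their colours. The union of their parts has connected interior. So an arc $\gamma$ crosses $D_v$ from the outer edge of one tab to the outer edge of the other, and misses all other parts.

Some colour $c''\notin\{c,c'\}$ occurs among the tabs on both sides of $\gamma$. To see this, note that one side has at least four intermediate tabs, and so has all three colours. On the other side, the tab following the first of our two tabs has a colour different from $c$. If that colour is $c'$, then the next tab is also intermediate and has the third colour.

Thus $(T_{c''}+Y_{c''})\cap D_v$ misses $\gamma$ and has points on both sides of it. But $J$ meets this set in only one tab. The portion on the side away from that tab is a nonempty proper subset of $T_{c''}+Y_{c''}+J$ that is both open and closed. This contradicts (C4) and proves the claim.

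Consecutive tabs have different colours, so they lie in different parts, and these parts are linked. Hence each part contains exactly one tab, and the link graph of the parts is a wheel whose hub is the exterior of $D_v$. The sectors have the same link graph. Wheels are 3-connected, so Lemma 1 gives a homeomorphism $h_v$ of $D_v$ that maps each part onto the sector with the same tab.

A part and its sector meet $\partial D_v$ in the same arc, so $h_v$ maps each of these arcs onto itself. The region $D_v$ with its sectors is homeomorphic to a round disk cut by radii. We can therefore extend $h_v^{-1}|_{\partial D_v}$ radially to a homeomorphism that preserves every sector. After composing with it, we may assume that $h_v$ fixes $\partial D_v$ pointwise.

By (C1), a part lies in $A_i$ iff its sector lies in $P_i$, and $\mathbf A$ and $\mathbf P$ agree outside the $D_v$. So the maps $h_v$, extended by the identity, carry $\mathbf A$ to $\mathbf P$. ∎

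**Corollary 1.** *Let $\mathcal C$ be an isomorphism-closed class of link graphs of nonempty regions. The property "the link graph of $A$ belongs to $\mathcal C$" is definable in $\mathcal L_2$ iff $\mathcal C$ is r.e.*

*Proof.* The property is topological. Every member of $\mathcal C$ is the link graph of a rational polygon, and the link graph of such a polygon is computable. So the property is r.e. iff $\mathcal C$ is. ∎

### 5.5 The Role of Connectedness

Theorem 3 fails for $\mathcal L_1$. To see why, identify the plane with $\mathbb C$.

**Proposition 4.** *Every relation definable in $\mathcal L_1$ is closed under taking preimages by nonconstant complex polynomials. In particular, connectedness is not definable in $\mathcal L_1$.*

*Proof.* Such a polynomial $p$ is open, proper, surjective and semi-algebraic. Taking preimages therefore commutes with interior and closure, and preserves nonempty regions, $\subseteq$ and $\ll$.

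Let $O$ be the unbounded exterior component of $A$. Each component of $p^{-1}(O)$ maps onto $O$ and so is unbounded. Since $p^{-1}(O)$ contains the outside of a disk, it is connected. Its boundary lies in $p^{-1}(A)$, so it is the unbounded exterior component of $p^{-1}(A)$. Hence $H(p^{-1}(A))=p^{-1}(H(A))$, and preimages of solutions are solutions.

For $p(z)=z^2+a$ with $a$ far from $A$, the preimage of $A$ consists of two disjoint copies of $A$. ∎

## 6. Further Discussion and Related Works

### 6.1 Decidable and Undecidable Constraint Languages

Several extensions of RCC8 are decidable in the plane. They include the extensions by connectedness [8], by set operations [20], and by convexity [3]. Vasardani and Egenhofer [19] study the relations of a region with several holes by treating the holes individually. The relation $H$ differs in that it collects an unknown number of holes into one region.

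Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev [6, 7] proved that set operations together with connectedness are undecidable in the plane. They point out in [6] that their constructions depend on the interaction of these two features, and suggest restricting it. Theorem 2 shows that removing both does not restore decidability if holes can be named. By Proposition 4, their connectedness predicate cannot be defined in $\mathcal L_1$, so our proof takes a different route, through the classical connection between the word problem and homotopy.

### 6.2 Definability

Davis [2] showed that, over bounded nonempty rational polyhedra in dimension two or three, first-order logic with contact defines exactly the arithmetic relations invariant under rational piecewise-linear homeomorphisms. He also extended this to semi-algebraic regions. His only primitive is contact, but his formulas use negation and alternating quantifiers. Theorem 3 needs a few more primitives and only conjunction and existential quantification. It stands to his theorem as the Davis–Putnam–Robinson–Matiyasevich theorem [10] stands to first-order definability in arithmetic.

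Simulating computations by tilings is standard [5]. The count of three links per node in Lemma 6 is modelled on Schnyder's orientations of triangulations [17]. We use it in reverse: constraints demand so many links that planarity leaves room for no others. This is what allows a network to determine the topological type of its solutions.

## 7. Conclusion

We have studied constraint networks that can refer to the union of the holes of a bounded plane region. Over semi-algebraic regions, this relation and parthood define the set operations and the envelope. Adding non-tangential parthood makes satisfiability undecidable. Adding connectedness as well yields exactly the recursively enumerable topological relations, including every recursively enumerable property of link graphs.

We have not determined whether satisfiability in $\mathcal L_0$ is decidable, nor which relations are definable in $\mathcal L_1$. Proposition 4 gives a necessary condition for the latter.

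## Appendix A. Proofs of Lemmas 1 and 7

*Proof of Lemma 1.* Work on the sphere, and let $\Gamma$ be the boundary graph of either tuple. We show that the link graph is the dual of $\Gamma$.

If $\Gamma$ were disconnected, some cell $c$ would contain a Jordan curve separating it. Every edge borders two different cells, so there would be cells other than $c$ on both sides of the curve. Then $c$ would be a cut node. Hence $\Gamma$ is connected. It has at least four cells, so it is not a Jordan curve, and we may take its vertices to be the points with at least three branches.

Suppose two distinct edges both separate the cells $c$ and $c'$. Draw a Jordan curve through $c$ and $c'$ that crosses each of these edges once and otherwise misses $\Gamma$. On either side of the curve, $\Gamma$ has some number $k\ge1$ of vertices and at least $(3k-2)/2>k-1$ whole edges. It therefore has a cycle there. The side of this cycle away from the curve contains a cell other than $c$ and $c'$. So $\{c,c'\}$ separates the link graph, a contradiction.

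Thus the dual of $\Gamma$ has no parallel edges and equals the link graph. By Whitney's theorem, any two embeddings of a 3-connected graph in the sphere are related by a homeomorphism [4, §4.3]. A connected plane graph is determined up to homeomorphism by its embedded dual. So a homeomorphism of the sphere maps each cell $c$ onto $\varphi(c)$. We adjust it inside the unbounded cell so that it fixes infinity. ∎

*Proof of Lemma 7.* Conditions on $2\times2$ windows and on the borders can be turned into domino conditions by enlarging the alphabet [5]. It suffices to give conditions of this kind.

Divide the rectangle into an upper and a lower band. In the upper band, a nonempty initial block of columns is *active*, and each active position carries a letter of $\Sigma$. Each active column has exactly one marked position. This is enforced by letting the other positions record whether the mark is above or below them. The marks obey three rules.

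1. The first column has its mark in the top row.
2. If a mark is not in the bottom row of the band, then the next column exists, is active, carries the same letters, and has its mark one row lower.
3. If a mark is in the bottom row, then the next column, if active, has its mark in the top row.

If the band has $l$ rows, the active block is thus a picture $p$ with each column repeated $l$ times. The marked positions list the letters of $p$, column by column.

Each active column passes its marked letter down to the lower band, together with an end sign when the mark is in the bottom row. The resulting word is a code of $p$. Fix a Turing machine that accepts exactly the codes of pictures in $L$. Require the lower band to be the space-time diagram of an accepting run on this word followed by blanks.

Let $\pi$ return the letter at active positions and zero elsewhere. The image of any tiling then enlarges a picture in $L$. Conversely, every picture in $L$ yields a tiling once the rectangle is large enough to hold its accepting run. ∎
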